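\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\hM}{\widehat{\mathcal{M}}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\hw}{\widehat{w}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\tO}{\widetilde{O}}

\title{LLM Cache Bandit Simplified: A Short Regret Proof\\ for Heterogeneous Query Sizes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the main theorem of Yang, Xie, Lian and Chen on LLM cache bandits with heterogeneous query sizes. The theorem bounds the problem-dependent regret, the problem-independent regret and the number of knapsack computations of their algorithm VSOCB. We derive both regret bounds from a single inequality, using no outside results beyond two standard concentration bounds. The proof also sharpens the theorem. For $N$ queries, cache size $M$ and horizon $T$, the leading term of the regret falls from $\tO(\sqrt{MNT})$ to $\tO(\sqrt{kT})$, where $k\le M$ is the number of queries in the optimal cache.
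\end{abstract}

\section{Introduction}

A Large Language Model (LLM) service can lower its inference cost by storing the answers to frequent and expensive queries. Frequencies and costs must be learned online, and the cost of a query is revealed only when the query misses the cache. Zhu et al.~\cite{Zhu} studied this bandit problem for queries of equal size. Yang et al.~\cite{Yang} allowed unequal sizes, which makes the best cache the solution of a knapsack problem. Their algorithm, Variable Size Online Cache Bandits (VSOCB), occasionally asks a knapsack \texttt{Oracle} for a recommended cache and then waits for the recommended queries to arrive.

An analysis of VSOCB faces three difficulties: (1) the value of a query is the product of two unknowns, which are learned at different rates; (2) the stored cache lags behind the recommendation and need not be full, while gaps are defined only for full caches; (3) the regret of a whole cache must be expressed through gaps of single queries. We deal with each in a few lines.

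1) \textit{One counter for both estimates}: Every miss is an arrival. After $n$ misses of a query, its estimated probability therefore has relative error $\tO(1/\sqrt n)$, the same order as the error of its estimated cost. The two errors merge into one term.

2) \textit{Completing the recommendation}: For the analysis only, we extend each recommendation to a full cache. A miss inside this completion comes with an insertion or an \texttt{Oracle} call, and both are easy to count. There is no initial phase in which to wait for every query to appear.

3) \textit{One inequality for both bounds}: Let $R$ be the regret of the completed caches, and let $z$ be the expected number of requests that they would miss and the optimal cache would hit. We show that $R=\tO(1+\sqrt{kz})$, where $k$ is the number of queries in the optimal cache. Clearly $z\le T$, and the definition of the gaps gives $z\le HR$, where $H$ is the gap sum in the theorem of \cite{Yang}. These two substitutions give the two regret bounds.

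\medskip
\noindent\textbf{Theoretical Analysis.}
We prove all three parts of \cite[Theorem 4.4]{Yang} for the same algorithm and confidence radii, with explicit constants and arbitrary tie-breaking in \texttt{Oracle}. The bounds printed in \cite{Yang} need an additive term when their right-hand sides are zero, and our statement covers that case as well (Remark~\ref{rem:zero}). Table~\ref{tab:result} compares the results.

\begin{table}[htb]
\caption{Regret bounds for LLM cache bandits}
\label{tab:result}
\centering
\smallskip
\begin{tabular}{|cccc|}
\hline
\textbf{Analysis} & \textbf{Unequal sizes} & \textbf{Problem-dependent} & \textbf{Problem-independent}\\
\hline
Zhu et al.~\cite{Zhu} & $\times$ & -- & $\tO(MN\sqrt T)$\\
Liu et al.~\cite{LiuOffline,LiuSemantic} & $\times$ & -- & $\tO(\sqrt{NT})$\\
VSOCB, Yang et al.~\cite{Yang} & $\surd$ & $\tO(NlH)$ & $\tO(\sqrt{NlT})$\\
\hline
VSOCB, Theorem~\ref{thm:main} & $\surd$ & $\tO(kH+Nl)$ & $\tO(\sqrt{kT}+\min\{T,Nl\})$\\
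\hline
\end{tabular}

\smallskip
{\footnotesize The parameters $l\le M$ and $H$ are defined in Section~\ref{sec:bound}. Here both are taken to be positive.}
\end{table}

\section{Related work}

\textbf{Cache for LLMs:} The online model and the use of lower confidence bounds on costs come from \cite{Zhu}. For equal sizes, Liu et al.\ obtained $\tO(\sqrt{NT})$ regret with other algorithms, first for exact matching \cite{LiuOffline} and then for semantic caching with few switches \cite{LiuSemantic}. Atalar et al.~\cite{Atalar} treat continuous query spaces. The closest work is \cite{Yang}, to which the variable-size formulation used here, the algorithm, the gaps and the theorem are due. We use none of its results.

\textbf{Multi-armed bandit:} Yang et al.\ describe their proof as an adaptation of the analysis of combinatorial bandits with triggered arms, for which see Wang and Chen~\cite{WangChen}. They defer it to an appendix that is absent from the version available to us, so our comparison is with that method. The method distributes the regret of a round among arms, using sampling thresholds that depend on their gaps. It then obtains a gap-free bound by separating small gaps from large ones. Liu et al.~\cite{LiuTPE} shortened it by replacing triggering probabilities with indicators under the expectation, while keeping the thresholds. We borrow that replacement, and need neither the thresholds nor the separation.

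Several other ingredients are also known. Lower confidence bounds charge the estimation error to the optimal action, as in offline bandits \cite{LiuOffline}. Summing inverse square roots of counters, and recomputing a policy when a counter grows by a constant factor, are standard \cite{Jaksch}. Bounding the regret in terms of itself is the self-bounding technique of \cite{WeiLuo,ZimmertSeldin}. Our contribution is the reduction of VSOCB to one inequality to which this technique applies.

\section{Problem Setting}

\subsection{Caching with Variable Size Query}

There is a set $\cQ$ of $N$ queries. Query $q$ has an arrival probability $P(q)>0$ and, together with its answer, a size $S(q)\in\mathbb N_+$. Processing it has a random cost $C(q)\in[c_1,c_2]$ with mean $C^*(q)$, where $0<c_1<c_2$. Its \emph{value} is $w(q)=P(q)C^*(q)$.

For a function $f$ on $\cQ$ and a set $\cM\subseteq\cQ$, write $f(\cM)=\sum_{q\in\cM}f(q)$. A set $\cM$ is \emph{feasible} if $S(\cM)\le M$. Fix a feasible set $\cM^*$ of largest value, the \emph{optimal cache}, and put $k=|\cM^*|$.

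\textbf{\texttt{Oracle}.} Given some queries with their sizes and estimated values, the exact \texttt{Oracle} returns a feasible subset of largest estimated value. It may break ties in any way.

\subsection{Online Learning}

\textbf{Online cache bandit.} Let $\cM_t$ be the cache after round $t$, with $\cM_0=\emptyset$. In round $t$ a query $q_t\sim P$ arrives, independently of the past. If $q_t\in\cM_{t-1}$, it is a \emph{hit} and costs nothing. Otherwise it is a \emph{miss}: the agent pays and observes a fresh independent draw of $C(q_t)$, and learns $S(q_t)$. The agent then picks a feasible $\cM_t\subseteq\cM_{t-1}\cup\{q_t\}$.

\textbf{Learning objective.} The regret over $T$ rounds is
\begin{equation}\label{eq:regret}
Reg(T)=\E\sum_{t=1}^T C(q_t)\bigl(\I\{q_t\in\cM^*\}-\I\{q_t\in\cM_{t-1}\}\bigr)
=\E\sum_{t=1}^T\bigl(w(\cM^*)-w(\cM_{t-1})\bigr).
\end{equation}

\section{Variable Size Online Cache Bandit}

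\subsection{Algorithm with Exact \texttt{Oracle}}

Algorithm~\ref{alg:main} restates VSOCB \cite[Algorithm 1]{Yang} with its confidence parameter set to $\delta=1/T$. Put $\Lambda=\ln(16NT^2)$.

\textbf{Query record.} After round $t$, let $\cQ_t$ be the set of queries seen, $n_t(q)$ the number of misses of $q$, $\bar C_t(q)$ the average of its observed costs, and $\bar P_t(q)$ the fraction of rounds in which it arrived.

\textbf{Lower confidence bounds.} For $q\in\cQ_t$, the algorithm uses
\begin{align*}
\widehat C_t(q)&=\max\{0,\bar C_t(q)-\rho_t(q)\}, &
\rho_t(q)&=(c_2-c_1)\sqrt{\frac{\ln(8NT^2)}{2n_t(q)}},\\
\widehat P_t(q)&=\max\{0,\bar P_t(q)-\sigma_t(q)\}, &
\sigma_t(q)&=\sqrt{\frac{3V_t(q)\Lambda}{t}}+\frac{5\Lambda}{t},
\end{align*}
where $V_t(q)=\bar P_t(q)(1-\bar P_t(q))$ is the empirical variance of the arrival indicators. The estimated value is $\hw_t(q)=\widehat P_t(q)\widehat C_t(q)$. For $q\notin\cQ_t$ we set $\hw_t(q)=0$.

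\textbf{Recommend and wait.} The algorithm keeps a feasible \emph{recommended cache} $\hM_t$, and its updates preserve $\cM_t\subseteq\hM_t\subseteq\cQ_t$. The first arrival of a query is a miss, so $q\in\cQ_t$ exactly when $n_t(q)\ge1$. Every first arrival, including that of round $1$, triggers an \texttt{Oracle} call.

\begin{algorithm}[htb]
\caption{VSOCB \cite{Yang}}
\label{alg:main}
\begin{algorithmic}[1]
\REQUIRE $\alpha>0$; $\cM_0=\hM_0=\emptyset$; checkpoints $\tau=0$ and $b(q)=0$ for all $q$
\FOR{$t=1,\dots,T$}
\STATE Serve $q_t$ and update the estimates
\IF{$n_t(q_t)\ge(1+\alpha)b(q_t)$ or $t\ge(1+\alpha)\tau$}
\STATE $b(q_t)\leftarrow n_t(q_t)$, \ $\tau\leftarrow t$
\STATE $\hM_t=\texttt{Oracle}(\cQ_t,\hw_t)$, \ $\cM_t=\cM_{t-1}\cap\hM_t$
\ELSIF{$\hM_{t-1}\cup\{q_t\}$ is feasible}
\STATE $\hM_t=\hM_{t-1}\cup\{q_t\}$, \ $\cM_t=\cM_{t-1}\cup\{q_t\}$
\ELSE
\STATE $\hM_t=\hM_{t-1}$, \ $\cM_t=\cM_{t-1}$
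\ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{remark}
In \cite{Yang} the insertion step is listed first and a call overwrites it, which has the same effect as the order above. Line 28 of that listing also sets $\hM_t=\hM_{t-1}$ in rounds without a call. We do not read this as undoing the insertion in its line 19, since the cache could then exceed its capacity. If \texttt{Oracle} always returns a maximal feasible subset of $\cQ_t$, the two readings coincide, because no further query that has been seen can fit between calls.
\end{remark}

\subsection{Exact Solution Bound}\label{sec:bound}

The next two definitions are those of \cite{Yang}.

\begin{definition}[Valid set]
A feasible set is \emph{valid} if no further query of $\cQ$ fits into it. Let $l_{max}$ and $l_{min}$ be the largest and smallest cardinalities of a valid set, and let $l=l(M,\cQ)=\min\{l_{max},N-l_{min}\}$.
\end{definition}

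\begin{definition}[Complementary gap]
The gap of a valid set $\cA$ is $\Delta_{\cA}=w(\cM^*)-w(\cA)$. The gap of a query is
\[
\Delta_q=\min\{\Delta_{\cA}:\cA\text{ valid},\ \cA\ne\cM^*,\ q\notin\cA\},
\]
with $\min\emptyset=+\infty$. Let $\Delta_{min}=\min_q\Delta_q$.
\end{definition}

When $\Delta_{min}>0$, write $H=\sum_{q\in\cM^*}P(q)/\Delta_q$. The notation $O(\cdot)$ treats $c_1,c_2,\alpha$ as constants, and $\tO(\cdot)$ also hides logarithms of $N$ and $T$. Put
\[
B=11c_2\sqrt{(1+\alpha)\Lambda},\qquad
K=(N+1)(1+\log_{1+\alpha}T),\qquad
U=(l+1)K+121(c_2/c_1)^2N\Lambda .
\]

\begin{theorem}\label{thm:main}
VSOCB with $\delta=1/T$ and an exact \texttt{Oracle} satisfies the following.
\begin{enumerate}
\item[(1)] If $\Delta_{min}>0$, then $Reg(T)\le 4B^2kH+c_2(U+3)$. In particular, when $H>0$,
\[
Reg(T)=O\Bigl(\Lambda\sum_{q\in\cM^*}\frac{P(q)\,N\,l}{\Delta_q}\Bigr).
\]
\item[(2)] On every instance, $Reg(T)\le 2B\sqrt{kT}+c_2(\min\{T,U\}+2)$. In particular, when $l>0$,
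\[
Reg(T)=O\bigl(\sqrt{N\,l\,T\Lambda}\bigr).
\]
\item[(3)] \texttt{Oracle} is called at most $K=O(N\log T)$ times.
\end{enumerate}
\end{theorem}

The complete proof is in Appendix~\ref{app:proof}. The two displayed bounds and part (3) make up \cite[Theorem 4.4]{Yang}. The explicit bounds are stronger: $k\le N$ replaces $Nl$ in the terms that grow with $H$ or $\sqrt T$, and $Nl$ remains only in the cost $U$ of refilling the cache.

\begin{remark}\label{rem:zero}
The conditions $H>0$ and $l>0$ say only that the displayed right-hand sides are nonzero. They hold as soon as there are two valid sets to choose from. They are left implicit in \cite{Yang} and cannot be dropped: the first term of the last sum in \eqref{eq:regret} is $w(\cM^*)$ and no term is negative, so the regret is positive whenever some query fits in the cache.
\end{remark}

\section{Conclusion}

Both regret bounds for VSOCB follow from one inequality about miss counts, together with a count of evictions. The argument also gives smaller leading terms. It uses the timer test $t\ge(1+\alpha)\tau$ only when counting calls, so the theorem remains true if that test is removed.

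We have not treated the separate result of \cite{Yang} on approximate solvers. We also do not know whether the refilling cost $\tO(Nl)$ is tight.

\appendix

\section{Proof of Theorem~\ref{thm:main}}\label{app:proof}

Extend each $\hM_t$ to a valid set $\cA_t$ by any fixed rule. Then $\cA_t$ is determined by the first $t$ rounds, and $\cM_t\subseteq\hM_t\subseteq\cA_t$. Define
\[
R=\E\sum_{t=1}^T\Delta_{\cA_{t-1}},\qquad
Z=\sum_{t=1}^T\I\{q_t\in\cM^*\setminus\cA_{t-1}\},\qquad
W=\sum_{t=1}^T\I\{q_t\in\cA_{t-1}\setminus\cM_{t-1}\}.
\]
Since $w\le c_2P$, equation \eqref{eq:regret} gives
\begin{equation}\label{eq:split}
Reg(T)=R+\E\sum_{t=1}^T w(\cA_{t-1}\setminus\cM_{t-1})\le R+c_2\,\E W.
\end{equation}
We bound the estimation error, then $R$, then $W$.

\subsection{Estimation Error}

Take $m$ i.i.d.\ variables $X_i$ in an interval of length $d$, with mean $\mu$, empirical mean $\bar X$ and empirical variance $V=\frac1m\sum_i(X_i-\bar X)^2$. For $x>0$, Hoeffding's inequality \cite{Hoeffding} and the empirical Bernstein inequality \cite[Theorem 1]{AMS} state that
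\[
\Pr\Bigl[|\bar X-\mu|>d\sqrt{\tfrac{x}{2m}}\Bigr]\le2e^{-x},
\qquad
\Pr\Bigl[|\bar X-\mu|>\sqrt{\tfrac{2Vx}{m}}+\tfrac{3dx}{m}\Bigr]\le3e^{-x}.
\]

\begin{lemma}\label{lem:error}
On an event $\cE$ of probability at least $1-1/T$, for all $q\in\cQ$ and $0\le t\le T$,
\[
0\le w(q)-\hw_t(q)\le 11c_2P(q)\sqrt{\frac{\Lambda}{n_t(q)+1}}.
\]
\end{lemma}

\begin{proof}
Draw the successive miss costs of each query in advance. For each $q$ and $m\le T$, apply the first inequality to its first $m$ costs with $x=\ln(8NT^2)$, and the second to its first $m$ arrival indicators with $x=\Lambda$. The failure probabilities sum to at most $\frac1{4T}+\frac3{16T}<\frac1T$. On the remaining event $\cE$, we have $|\bar C_t-C^*|\le\rho_t$ and $|\bar P_t-P|\le\sigma_t$ on $\cQ_t$ for all $t$.

Fix $q,t$ and drop them from the notation. If $n=0$, then $\hw=0$ and the claim follows from $w\le c_2P$. Otherwise put $\varepsilon=\sqrt{\Lambda/n}$. On $\cE$ we have $0\le C^*-\widehat C\le2\rho\le\sqrt2\,c_2\varepsilon$ and $0\le\widehat P\le P$.

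We also have $\widehat P\ge(1-6\varepsilon)P$. This is trivial if $\varepsilon\ge1/6$, so let $\varepsilon<1/6$. Every miss is an arrival, so $1/t\le\bar P/n$. Together with $V\le\bar P$, this gives $\sigma\le(\sqrt3\,\varepsilon+5\varepsilon^2)\bar P\le3\varepsilon\bar P$, and hence
\[
\widehat P\ge(1-3\varepsilon)\bar P\ge\frac{1-3\varepsilon}{1+3\varepsilon}\,P\ge(1-6\varepsilon)P.
\]
Thus $w-\hw=C^*(P-\widehat P)+\widehat P(C^*-\widehat C)$ lies between $0$ and $(6+\sqrt2)c_2P\varepsilon$. Finally, $1/n\le2/(n+1)$ and $(6+\sqrt2)\sqrt2<11$.
\end{proof}

\subsection{Regret of the Completed Caches}

\begin{lemma}\label{lem:learn}
$R\le2B\sqrt{k\,\E Z}+c_2$.
\end{lemma}

\begin{proof}
Fix $0\le t<T$, and let $s\le t$ be the round of the latest call ($s=0$ if $t=0$). Then $n_t(q)\le(1+\alpha)n_s(q)$ for every $q$. Indeed, either $q$ did not arrive in rounds $s+1,\dots,t$, or its last such arrival triggered no call, in which case $n_t(q)<(1+\alpha)b(q)\le(1+\alpha)n_s(q)$.

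The recommendation only grows between calls, so $\cA_t\supseteq\hM_s$. By the optimality of $\hM_s$,
\[
\hw_s(\cA_t)\ge\hw_s(\hM_s)\ge\hw_s(\cM^*\cap\cQ_s)=\hw_s(\cM^*).
\]
On $\cE$ the error $g=w-\hw_s$ is nonnegative, and Lemma~\ref{lem:error} yields
\[
\Delta_{\cA_t}\le g(\cM^*)-g(\cA_t)\le g(\cM^*\setminus\cA_t)
\le B\sum_{q\in\cM^*\setminus\cA_t}\frac{P(q)}{\sqrt{n_t(q)+1}}.
\]
Since $\Delta_{\cA_t}\le c_2$ always, this bound on $\Delta_{\cA_t}$ holds on every outcome once we add $c_2\I\{\cE^c\}$ to its right side. Sum over $t$ and take expectations. Each query has law $P$ given the past, so
\[
R\le c_2+B\,\E\sum_{t=1}^T\frac{\I\{q_t\in\cM^*\setminus\cA_{t-1}\}}{\sqrt{n_{t-1}(q_t)+1}}.
\]
Among the rounds counted by $Z$, let $Z_q$ be the number with $q_t=q$. All of them are misses, because $\cM_{t-1}\subseteq\cA_{t-1}$. In the $j$-th of them we therefore have $n_{t-1}(q)+1\ge j$. By Cauchy--Schwarz, the last sum is at most
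\[
\sum_{q\in\cM^*}\sum_{j=1}^{Z_q}\frac1{\sqrt j}\le2\sum_{q\in\cM^*}\sqrt{Z_q}\le2\sqrt{kZ}.
\]
The lemma follows from $\E\sqrt Z\le\sqrt{\E Z}$.
\end{proof}

\subsection{\texttt{Oracle} Calls and Waiting}

\begin{lemma}\label{lem:wait}
There are always at most $K$ calls, and $W\le U$ on $\cE$.
\end{lemma}

\begin{proof}
The $N+1$ checkpoints $\tau$ and $b(q)$ are nondecreasing integers in $[0,T]$. Each call either moves one of them off zero or multiplies a positive one by at least $1+\alpha$. Hence there are at most $K$ calls.

In a round counted by $W$, the set $\hM_{t-1}\cup\{q_t\}\subseteq\cA_{t-1}$ is feasible, so the algorithm either calls \texttt{Oracle} or inserts $q_t$ into the cache. Insertions outnumber evictions by $|\cM_T|\le N$. Thus $W\le K+N+\#\{\text{evictions}\}$.

Evictions occur only at calls. A call in round $t$ evicts at most $l$ queries outside $\cA_t$, because $|\cM_{t-1}|\le l_{max}$ and $|\cQ\setminus\cA_t|\le N-l_{min}$. If it evicts some $q\in\cA_t$, then $\hM_t\cup\{q\}$ is a feasible subset of $\cQ_t$, so optimality forces $\hw_t(q)=0$. On $\cE$, Lemma~\ref{lem:error} and $w(q)\ge c_1P(q)$ then give $n_t(q)+1\le\nu$, where $\nu=121(c_2/c_1)^2\Lambda$. The $j$-th eviction of $q$ follows at least $j$ misses of $q$, so this happens at most $\nu-1$ times per query. In total, $W\le K+N+lK+N(\nu-1)=U$.
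\end{proof}

\subsection{The Regret Bounds}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Part (3) is contained in Lemma~\ref{lem:wait}. Since $W\le T$, that lemma also gives $\E W\le\min\{T,U\}+1$. The explicit bound in (2) now follows from \eqref{eq:split}, Lemma~\ref{lem:learn} and $Z\le T$.

For (1), let $\cA$ be valid. Every $q\in\cM^*\setminus\cA$ has $0<\Delta_q\le\Delta_{\cA}$, so
\begin{equation}\label{eq:gap}
P(\cM^*\setminus\cA)\le\sum_{q\in\cM^*\setminus\cA}P(q)\frac{\Delta_{\cA}}{\Delta_q}\le H\Delta_{\cA}.
\end{equation}
Hence $\E Z=\E\sum_tP(\cM^*\setminus\cA_{t-1})\le HR$, and Lemma~\ref{lem:learn} gives
\[
R\le2B\sqrt{kHR}+c_2\le\tfrac12R+2B^2kH+c_2 .
\]
So $R\le4B^2kH+2c_2$, and \eqref{eq:split} gives the explicit bound in (1).

It remains to deduce the two displayed forms. We have $B^2=O(\Lambda)$ and $k\le N$. If $l\ge1$, then $U=O(Nl\Lambda)$, and $\min\{T,U\}\le\sqrt{TU}$ gives the form in (2). If $H>0$, some valid $\cA$ omits a query of $\cM^*$, so $l\ge1$. For this set, \eqref{eq:gap} gives $0<\Delta_{\cA}\le c_2P(\cM^*\setminus\cA)\le c_2H\Delta_{\cA}$. Therefore $c_2H\ge1$, and both terms of the explicit bound in (1) are $O(NlH\Lambda)$.
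\end{proof}

\end{document}
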